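# Optimal Attacks on the Multiplicative Learning System by a Malicious Expert with Limited Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a multiplicative weight (MW) forecaster that combines an honest expert of accuracy $\mu$ with a malicious one. In earlier work the malicious expert sees either none of the honest expert's record or its entire past. We ask how much it needs to know. If its actions may carry $B$ nats of information about that record, we show that the largest expected extra loss over $N$ stages is $\sqrt{\mu(1-\mu)NB/2}+O(\sqrt N+B)$, with a leading constant that does not depend on the MW parameter. For budgets proportional to $N$ we determine the exact trade-off, for any fixed number of honest experts. It saturates at an explicit rate of at most half a bit per stage, and its endpoint closes the gap between the known bounds for the online adversary. Information about the future increases the leading constant by a factor between $\sqrt{\pi/2}$ and $2$. Finally, disclosing the honest predictions with any fixed amount of noise permits only $O(\sqrt N)$ extra loss, whereas disclosing which expert leads permits linear extra loss however heavy the noise.

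## I. Introduction

A system that learns from expert advice usually discloses something to its experts. A reviewer may be shown a reputation rank, and a sensor may overhear some reports of its neighbors. A malicious expert can use such hints to decide when to lie and when to rebuild its credibility. In this paper, we determine how much they are worth to an expert who attacks the MW algorithm.

The model with one honest and one malicious expert originates in [2], [3]. For the absolute loss, Etesami, Kiyavash, Leon, and Poor [1] studied an *offline* adversary, which commits to all its decisions in advance, and an *online* adversary, which sees the whole past. Call the system's expected loss in excess of the honest expert's the *damage*. They proved that the offline damage over $N$ stages is $O(\sqrt{N\ln N})$, and they gave a dynamic program for the online problem. Bayraktar, Poor, and Zhang [4] showed that the online damage per stage lies asymptotically between
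$$\Delta:=\sigma^2\frac{1-\epsilon}{2(1+\epsilon)}\qquad\text{and}\qquad\sigma^2:=\mu(1-\mu),$$
where $\epsilon$ is the MW parameter. The two adversaries have the same actions and differ only in what they know. To our knowledge, the range between them has not been studied.

Our problem also belongs to the family of control problems with an information constraint [6]–[8]. The closest work is that of Leighton et al. [9]. They bound the information rate needed for feedback control by the entropy rate of the uncontrolled dynamics, and they show that a probabilistic time reversal is optimal for a broad class of problems. Gorantla and Coleman [10] had earlier connected reversibility and Burke's theorem with optimal causal coding. Lemmas 4 and 5 below apply these ideas to the MW system, and we claim no novelty for that mechanism. Our results on finite total budgets, on knowledge of the future, and on prescribed noisy disclosures need other arguments.

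Our first main result is a square-root law. An adversary with $B$ nats of information can cause damage $\sigma\sqrt{NB/2}$ and no more, up to an explicit error that is negligible when $1\ll B\ll N$. At $B=0$ this removes the logarithm from the bound of [1]. The second main result gives the exact damage per stage at every information rate. In particular, the online damage is $\Delta N+O(1)$, and half a bit per stage suffices to attain the rate $\Delta$. The third concerns a system that announces the current leader through a very noisy channel. To first order, this is as harmful as letting an accomplice of the adversary use the channel.

Section II sets up the model. Section III proves the square-root law and examines knowledge of the future. Section IV treats linear budgets and multiple honest experts, and Section V compares two disclosure rules. Section VI concludes. Auxiliary lemmas are in Appendix A.

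## II. Problem Formulation

We use the model of [1], with $\mu,\epsilon\in(0,1)$ fixed. At each stage $t=1,\dots,N$, two experts predict a binary outcome that is known to the adversary. Both start with weight $1$. The system outputs the weighted average of their predictions, suffers the absolute error, and multiplies the weight of each wrong expert by $\epsilon$.

Let $b_t\in\{0,1\}$ indicate that the honest expert is correct. The $b_t$ are independent $Ber(\mu)$ variables. Let $a_t\in\{0,1\}$ indicate that the adversary tells the truth. Write $a^t=(a_1,\dots,a_t)$, define $b^t$ likewise, and set
$$S_t:=\sum_{i\le t}b_i,\qquad A_t:=\sum_{i\le t}a_i,\qquad Z_t:=S_t-A_t.$$
The adversary's relative weight after stage $t$ is $w(Z_t)$, where $w(z):=1/(1+\epsilon^{-z})$. The loss at stage $t$ is $1-b_t+w(Z_{t-1})(b_t-a_t)$. The expected total loss is therefore $(1-\mu)N+G$, where the **damage** is
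$$G:=\sum_{t=1}^N\mathbb E\big[w(Z_{t-1})(b_t-a_t)\big].\tag{1}$$

**Definition 1.** A *policy* is a conditional law of $a^N$ given $b^N$. Its *information* is the mutual information $I(a^N;b^N)$, in nats. It is *causal* if $(b_t,\dots,b_N)$ is independent of $(a^t,b^{t-1})$ for every $t$. Let $G_N(B)$ be the largest damage of a causal policy with information at most $B$. Let $G_N^+(B)$ be the same maximum over all policies.

Thus $G_N(0)$ and $G_N(\infty)$ are the offline and online damages of [1]. By data processing, $G_N(B)$ bounds the damage caused by any leak of the past that carries at most $B$ nats about $b^N$, given the adversary's private randomness.

We write $h(\cdot)$ for binary entropy and $d(\cdot\|\cdot)$ for binary relative entropy. Implied constants may depend on $\mu$ and $\epsilon$.

### A. Preliminary Results

Define
$$s(z):=1-2w(z),\qquad q(u):=w(u)-w(u+1),\qquad\kappa:=\frac{2}{\sigma^2(1-\epsilon)}.$$
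Then $|s|\le1$ and $zs(z)\ge0$. Moreover, $q(u)=(1-\epsilon)/(1+\epsilon+\epsilon^{u+1}+\epsilon^{-u})$ is a probability mass function on $\mathbb Z$ with exponential tails. Its maximum $\Delta/\sigma^2$ is attained exactly at $u\in\{-1,0\}$. Since $w$ is decreasing and
$$q(u)=(1-\epsilon)w(u)\big(1-w(u+1)\big)=\tfrac{1-\epsilon}{\epsilon}\,w(u+1)\big(1-w(u)\big),$$
we have
$$\frac{1-s(z)^2}{2\kappa}\le\sigma^2q(u)\le\frac{1-s(z)^2}{2\epsilon\kappa},\qquad z\in\{u,u+1\}.\tag{2}$$

Let $U_t:=Z_{t-1}-a_t$, so that $Z_t=U_t+b_t$. Let $\bar f$ be the average of the laws of $U_1,\dots,U_N$, and write $\langle f,q\rangle:=\sum_uf(u)q(u)$. Define a potential by $\Phi(0)=0$ and
$$\Phi(z+1)-\Phi(z)=\mu w(z)+(1-\mu)w(z+1).$$
These increments lie in $[1/2,1]$ for $z<0$ and in $[0,\min\{1/2,\epsilon^z\}]$ for $z\ge0$. Hence
$$\min\{z,0\}\le\Phi(z)\le\min\Big\{\frac z2,\frac1{1-\epsilon}\Big\}.\tag{3}$$

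**Lemma 1.** *Every policy satisfies $G=Q+F+\mathbb E\Phi(Z_N)$, where*
$$Q:=\frac12\sum_t\mathbb E[(b_t-\mu)s(Z_t)],\qquad F:=-\frac12\sum_t\mathbb E[(b_t-\mu)s(Z_{t-1})].$$
*For a causal policy, $F=0$ and $Q=N\sigma^2\langle\bar f,q\rangle$.*

*Proof.* Put $\psi(0,1)=1-\mu$, $\psi(1,0)=\mu$, and $\psi(0,0)=\psi(1,1)=0$. Checking the four values of $(a_t,b_t)$ gives
$$\begin{aligned}w(Z_{t-1})(b_t-a_t)-\Phi(Z_t)+\Phi(Z_{t-1})&=q(U_t)\psi(a_t,b_t)\\&=\tfrac12(b_t-\mu)\big(s(Z_t)-s(Z_{t-1})\big).\end{aligned}\tag{4}$$
Summing over $t$ proves the first claim. Under a causal policy, $b_t$ is independent of $(Z_{t-1},a_t)$, so $F=0$. The formula for $Q$ follows because $\mathbb E\psi(a,b_t)=\sigma^2$ for both $a=0$ and $a=1$. ∎

Thus a causal adversary gains by guessing the honest expert's score and matching it. This is a stochastic counterpart of the adversary in [5], which oscillates around equal weights. The split into $Q$ and $F$ is a discrete form of the representation of local time by backward and forward integrals [12].

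A *Markov policy* tells the truth with probability $p(Z_{t-1})$, using fresh randomness at each stage. Mutual information is at most the average divergence of the conditional law of $a^N$ from any fixed law. Choosing the law of $N$ independent $Ber(\mu)$ variables gives
$$I(a^N;b^N)\le\sum_t\mathbb E\,d\big(p(Z_{t-1})\|\mu\big).\tag{5}$$

## III. Optimal Policy for a Sublinear Information Budget

We prove two lemmas, which together yield Theorem 1. The first combines the chain rule with a Pinsker-type inequality, as in [11]. Here the useful order in which to reveal the honest expert's record is backward in time.

**Lemma 2.** *Every policy with information at most $B$, causal or not, satisfies*
$$Q\le\sigma\sqrt{NB/2}+B+\sigma\sqrt N,\qquad F\le\sigma\sqrt{NB/2}+B.$$

*Proof.* Let $\mathcal G_t$ be generated by $S_N,b_{t+1},\dots,b_N$. By exchangeability, $m_t:=\mathbb E[b_t|\mathcal G_t]=S_t/t$. Put $r_t:=\mathbb E[b_t|\mathcal G_t,a^N]$. The chain rule gives
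$$\sum_t\mathbb E\,d(r_t\|m_t)=I(a^N;b^N|S_N)=I(a^N;b^N)-I(a^N;S_N)\le B.$$
Since $\mathbb E[m_t(1-m_t)]\le\sigma^2$, Lemma 6 (Appendix A) and the Cauchy–Schwarz inequality yield
$$\sum_t\mathbb E|r_t-m_t|\le\sigma\sqrt{2NB}+2B.$$
Also $\sum_t\mathbb E|m_t-\mu|\le\sum_t\sigma/\sqrt t\le2\sigma\sqrt N$. The variable $Z_t$ is determined by $\mathcal G_t$ and $a^N$, so $2Q\le\sum_t\mathbb E|r_t-\mu|$. This proves the first bound.

For the second, put $r'_t:=\mathbb E[b_t|b^{t-1},a^N]$. Then $2F\le\sum_t\mathbb E|r'_t-\mu|$ and $\sum_t\mathbb E\,d(r'_t\|\mu)=I(a^N;b^N)$. Apply Lemma 6 in the same way. ∎

**Definition 2.** For $0<\delta<\sigma^2$, the *linear policy* is the Markov policy with $p(z)=\mu+\delta s(z)$.

Under this policy the adversary imitates an honest expert, but lies slightly more often when its weight is large.

**Lemma 3.** *The linear policy satisfies*
$$G\ge\frac{N\delta}{2(1+\kappa\delta)}-\sqrt N,\qquad I(a^N;b^N)\le\frac{N\delta^2}{2(\sigma^2-\delta)(1+\epsilon\kappa\delta)}.$$

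*Proof.* Let $T:=\sum_t\mathbb E\,s(Z_{t-1})^2$. Given the past, $Z_t-Z_{t-1}$ has mean $-\delta s(Z_{t-1})$. Substituting $w=(1-s)/2$ into (1) gives $G=\delta T/2+\mathbb EZ_N/2$. By Lemma 1 and (3), it follows that $Q\ge\delta T/2$. By (2),
$$\frac{N-T}{2\kappa}\le Q\le\frac{N-T}{2\epsilon\kappa}.$$
Combining these inequalities, we obtain
$$N\le2Q\Big(\frac1\delta+\kappa\Big),\qquad T\le\frac N{1+\epsilon\kappa\delta}.$$
Since $zs(z)\ge0$, we have $\mathbb EZ_t^2\le\mathbb EZ_{t-1}^2+1$. Hence $\mathbb E\Phi(Z_N)\ge-\mathbb E|Z_N|\ge-\sqrt N$, which proves the bound on $G$. By (5) and Lemma 6, the information is at most $\delta^2T/(2(\sigma^2-\delta))$. ∎

**Theorem 1.** *For all $N\ge1$ and $0\le B<\infty$,*
$$\Big|G_N(B)-\sigma\sqrt{NB/2}\Big|\le\sqrt N+\frac{3B+1}{1-\epsilon}.$$

*Proof.* The upper bound on $G_N(B)$ follows from Lemmas 1 and 2 and (3). For $B=0$, the lower bound holds because always lying has nonnegative damage.

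For $B>0$, put $x:=\sigma\sqrt{2B/N}$ and use the linear policy with $\delta:=x/(1+x/\sigma^2)<\sigma^2$. Then $\delta^2/(\sigma^2-\delta)\le x^2/\sigma^2$, so its information is at most $B$. Furthermore,
$$\frac{N\delta}{2(1+\kappa\delta)}=\frac{Nx/2}{1+(\kappa+\sigma^{-2})x}\ge\frac{Nx}2-(\kappa+\sigma^{-2})\frac{Nx^2}2.$$
The right-hand side equals $\sigma\sqrt{NB/2}-\big(1+\frac2{1-\epsilon}\big)B$, and Lemma 3 completes the proof. ∎

**Remark 1.** To cause damage $G$ with $\sqrt N\ll G\ll N$, the adversary needs exactly $(2+o(1))G^2/(\sigma^2N)$ nats. To first order, no fixed choice of $\epsilon$ changes this requirement.

### A. Beyond Causal Policies

Suppose now that the adversary may spend its budget on the honest expert's future predictions as well. For $N\to\infty$ followed by $B\to\infty$, the next theorem shows that this multiplies the damage by at least $\sqrt{\pi/2}\approx1.25$ and at most $2$.

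**Theorem 2.** *For all $N$ and $B$,*
$$G_N^+(B)\le\sigma\sqrt{2NB}+2B+\sigma\sqrt N+\frac1{1-\epsilon}.$$
*For every integer $B\ge1$,*
$$\liminf_{N\to\infty}\frac{G_N^+(B)}{\sigma\sqrt N}\ge\frac{\sqrt{\pi B}}2-\frac2{\pi\sqrt B}.$$

*Proof.* The upper bound follows from Lemmas 1 and 2 and (3). For the lower bound we use the Gaussian test channel for the Wiener process [13].

*The test channel.* Expand Brownian motion on $[0,1]$ as $W=\sum_{k\ge1}X_ke_k$, where $e_k(\tau)=\sqrt2\sin((k-\frac12)\pi\tau)$. The $X_k$ are independent centered Gaussians with variances $\lambda_k=((k-\frac12)\pi)^{-2}$. Put $X=(X_1,\dots,X_B)$ and $\theta=(B\pi)^{-2}$. Obtain $Y$ by adding to each coordinate of $X$ an independent centered Gaussian of variance $(\theta^{-1}-\lambda_k^{-1})^{-1}$. Let $g$ be the density of this noise vector. Then $\mathrm{Var}(X_k|Y)=\theta$ for $k\le B$.

Write $\hat W_y(\tau)=\mathbb E[W(\tau)|Y=y]$ and $v(\tau)=\mathrm{Var}(W(\tau)|Y)$. The midpoint inequality for convex functions gives
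$$I(X;Y)=\sum_{k\le B}\ln\frac B{k-\frac12}<\int_0^B\ln\frac Bx\,dx=B$$
and
$$\int_0^1v(\tau)\,d\tau=B\theta+\sum_{k>B}\lambda_k\le\frac2{\pi^2B}.\tag{6}$$
Since $e_k^2\le2$, we also have $v(1)\le4/(\pi^2B)$.

*The policy.* Define $X^N$ and $Y^N$ in the same way from $W^N(\tau):=(S_{\lfloor N\tau\rfloor}-\mu\lfloor N\tau\rfloor)/(\sigma\sqrt N)$. The covariance of $(X^N,W^N(1))$ converges to that of $(X,W(1))$. Gaussians maximize entropy for a given covariance, so $I(b^N;Y^N)\le B$ for large $N$.

Given $Y^N=y$, the adversary plays
$$A_t=A_t^y:=\big\lfloor\mu t+\sigma\sqrt N\,\hat W_y(t/N)\big\rfloor$$
if all increments $a_t^y$ of this sequence lie in $\{0,1\}$. Otherwise it always lies. Since $\hat W_y$ is smooth and vanishes at $0$, the first case applies for each fixed $y$ once $N$ is large. In the second case $Z_N\ge0$. Thus (3) gives
$$\mathbb E\Phi(Z_N)\ge-\sigma\sqrt N\big(\sqrt{v(1)}+o(1)\big).\tag{7}$$

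*The damage.* By (4), $G-\mathbb E\Phi(Z_N)=\sum_t\mathbb E[q(U_t)\psi(a_t,b_t)]$. The contribution of an admissible $y$ to the $t$th term has density
$$\sum_uq(u)\,\mathbb P(S_{t-1}=A_t^y+u)\;\mathbb E\big[\psi(a_t^y,b_t)\,g(y-X^N)\,\big|\,S_{t-1}=A_t^y+u\big].$$
Fix $y$, $u$, and $\tau\in(0,1)$, and let $t=\lceil N\tau\rceil$. By the de Moivre–Laplace theorem, $\sigma\sqrt N$ times the probability above tends to the density of $W(\tau)$ at $\hat W_y(\tau)$.

We also use the following invariance principle [14, Thm. 24.1]. Conditioned on values of $S_n$ with $S_n/n\to\mu$, the process $(S_{\lfloor nr\rfloor}-rS_n)/(\sigma\sqrt n)$, $r\in[0,1]$, converges weakly to a Brownian bridge. Apply this before stage $t$ and Donsker's theorem after it. Given $S_{t-1}=A_t^y+u$ and either value of $b_t$, the process $W^N$ then converges to $W$ conditioned on $W(\tau)=\hat W_y(\tau)$. Hence the conditional expectation above tends to
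$$\sigma^2\,\mathbb E\big[g(y-X)\,\big|\,W(\tau)=\hat W_y(\tau)\big].$$

The product of the two limits is $\sigma^2$ times the joint density of $(Y,W(\tau))$ at $(y,\hat W_y(\tau))$. That density integrates over $y$ to $(2\pi v(\tau))^{-1/2}$. All terms are nonnegative, so Fatou's lemma in $(u,y,\tau)$, Jensen's inequality, and (6) give
$$\liminf_{N\to\infty}\frac{G-\mathbb E\Phi(Z_N)}{\sigma\sqrt N}\ge\int_0^1\frac{d\tau}{\sqrt{2\pi v(\tau)}}\ge\frac{\sqrt{\pi B}}2.$$
Adding (7) completes the proof. ∎

## IV. Optimal Policy for a Linear Information Budget

We return to causal policies and allow $R$ nats per stage. For a law $f$ on $\mathbb Z$, let $U\sim f$ and $b\sim Ber(\mu)$ be independent. The law of $U+b$, and the conditional probability that $b=1$ given $U+b=z$, are
$$\nu(z):=(1-\mu)f(z)+\mu f(z-1),\qquad p_f(z):=\frac{\mu f(z-1)}{\nu(z)}.$$
Define
$$J(f):=I(b;U+b)=\sum_z\nu(z)\,d(p_f(z)\|\mu),$$
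and, for $R>0$,
$$D(R):=\sup\big\{\sigma^2\langle f,q\rangle:\ J(f)\le R\big\}.\tag{8}$$
By Lemma 7, this is a feasible convex program. Hence $D$ is concave and continuous on $(0,\infty)$. The next two lemmas follow the entropy and time-reversal principle of [9], [10].

**Lemma 4.** *A causal policy with information at most $B$ satisfies $NJ(\bar f)\le B+\ln(N+1)$.*

*Proof.* The variable $S_N$ takes $N+1$ values, and the $b_t$ are independent. By the chain rule,
$$\begin{aligned}B+\ln(N+1)&\ge I(b^N;a^N,S_N)\\&=\sum_tI(b_t;a^N,S_N,b_{t+1},\dots,b_N)\ge\sum_tI(b_t;U_t+b_t).\end{aligned}$$
By causality, the last summand is $J$ evaluated at the law of $U_t$. Convexity of $J$ completes the proof. ∎

**Definition 3.** Let the support of $f$ be a finite interval containing $0$. The *reversal policy* of $f$ is the Markov policy with $p=p_f$ on the support of $\nu$, with $p=0$ below that support, and with $p=1$ above it.

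**Lemma 5.** *The reversal policy has damage $N\sigma^2\langle f,q\rangle+o(N)$ and information at most $NJ(f)+o(N)$. Moreover, for every $N$ and every $\mathcal E\subseteq\{0,1\}^N$,*
$$\mathbb P(a^N\in\mathcal E)\le\mathbb P(b^N\in\mathcal E)/\nu(0).\tag{9}$$

*Proof.* First run the policy from a random state $Z_0\sim\nu$. Suppose that $Z_{t-1}\sim\nu$ is independent of $a^{t-1}$. Then $(Z_{t-1},a_t)$ has the law of $(U+b,b)$ and is independent of $a^{t-1}$. Thus $U_t\sim f$, $a_t\sim Ber(\mu)$, and $a^{t-1}$ are mutually independent. It follows that $Z_t=U_t+b_t$ has law $\nu$ and is independent of $a^t$.

By induction, $\nu$ is stationary and $a^N$ has the law of $b^N$. The actual process is this one conditioned on $Z_0=0$, which proves (9).

The chain $Z_t$ stays in the finite support of $\nu$ and is irreducible there. Its time-averaged law therefore tends to $\nu$, and $\bar f\to f$. Now apply Lemma 1 and (5). ∎

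**Theorem 3.** *Let $c>0$ be the unique solution of $e^{-c/\mu}+e^{-c/(1-\mu)}=1$, and put $R^*:=h(\mu)-c$.*

1. *For every $R>0$, $\lim_{N\to\infty}G_N(RN)/N=D(R)$.*
2. *For every $N$, $0\le G_N(\infty)-\Delta N\le1/(1-\epsilon)$.*
3. *$D(R)=\Delta$ if and only if $R\ge R^*$. Moreover, $R^*\le h(\mu)/2$.*

*Proof.* 1) Lemmas 1 and 4 and (3) give
$$G_N(RN)\le N\,D\Big(R+\frac{\ln(N+1)}N\Big)+\frac1{1-\epsilon},$$
and continuity of $D$ yields the upper bound.

Conversely, suppose $J(f)\le R$. By Lemma 7, mixing in an arbitrarily small amount of a wide uniform law makes this inequality strict. It remains strict after a sufficiently close $\ell^1$ approximation by a law with support $\{-n,\dots,n\}$. Both operations change $\langle f,q\rangle$ arbitrarily little. By Lemma 5, the resulting reversal policy meets the budget for large $N$ and gives the lower bound.

2) The upper bound follows from Lemma 1, (3), and $\sigma^2q\le\Delta$. For the lower bound, take $a_1=0$ and $a_t=b_{t-1}$, which is the policy of [4]. Then $U_t=0$ for all $t$, and $Z_N\ge0$.

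3) If $\sigma^2\langle f_n,q\rangle\to\Delta$, then the mass of $f_n$ outside $\{-1,0\}$ tends to zero. A subsequence then converges in $\ell^1$ to a law on $\{-1,0\}$. Since $J$ is continuous, $D(R)=\Delta$ holds exactly when some law on $\{-1,0\}$ has $J(f)\le R$.

For such a law, put $x=(1-\mu)f(0)$ and $y=\mu f(-1)$. The sum $U+b$ determines $b$ unless it equals $0$. By Gibbs' inequality and the definition of $c$,
$$h(\mu)-J(f)=x\ln\frac{x+y}x+y\ln\frac{x+y}y\le\frac{cx}{1-\mu}+\frac{cy}\mu=c.$$
Equality holds when $y/(x+y)=e^{-c/\mu}$, which is attained for a suitable $f(0)$. The minimum of $J$ is therefore $R^*$. The choice $f(0)=1/2$ gives $J(f)=h(\mu)/2$. ∎

**Remark 2.** The policy of [4] uses $h(\mu)$ nats per stage, at least twice the minimum. The minimum is attained by lying when ahead in weight, telling the truth when behind, and telling the truth with probability $e^{-c/\mu}$ at a tie.

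Using probability $\mu$ at a tie instead gives the same damage rate, with $\nu(0)=1/2$. By (9), any test of the adversary's own record then accuses it at most twice as often as it accuses an honest expert, at every horizon.

Theorems 1 and 3 imply $D(R)=\sigma\sqrt{R/2}+O(R)$. For $\epsilon$ close to $1$, the transition from this law to the plateau has a closed form.

**Proposition 4.** *Fix $r>0$ and let $\epsilon=e^{-\eta}$. Then*
$$\lim_{\eta\to0}\frac{D(r\eta^2)}\eta=\sqrt{r^2+\frac{\sigma^2r}2}-r.$$

*Proof.* The claimed limit is the positive root $y$ of $y^2+2ry=\sigma^2r/2$. Let $J(f)\le R:=r\eta^2$, $Z\sim\nu$, and $x:=\sigma^2\langle f,q\rangle$. Then $x=\frac12\mathbb E[(p_f(Z)-\mu)s(Z)]$. Lemma 6, the Cauchy–Schwarz inequality, and (2) give
$$x\le\sigma\sqrt{\tfrac R2\,\mathbb Es(Z)^2}+R\le\sigma\sqrt{\tfrac R2(1-2\epsilon\kappa x)}+R.$$
Since $\kappa\eta\to2/\sigma^2$, every limit point $y$ of $x/\eta$ satisfies $y^2+2ry\le\sigma^2r/2$.

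Conversely, use Lemma 3 with $\delta=\lambda\eta$ and let $N\to\infty$. As $\eta\to0$, its bounds on the damage rate divided by $\eta$ and on the information rate divided by $\eta^2$ tend to
$$y_\lambda=\frac{\lambda\sigma^2}{2(\sigma^2+2\lambda)},\qquad r_\lambda=\frac{\lambda^2}{2(\sigma^2+2\lambda)}.$$
These satisfy $y_\lambda^2+2r_\lambda y_\lambda=\sigma^2r_\lambda/2$. Apply Theorem 3 with $r_\lambda<r$, and let $r_\lambda\uparrow r$. ∎

### A. A Generalization to Multiple Experts

Suppose there is a fixed finite number of independent honest experts, with accuracies $\mu_i\in(0,1)$, and that all weights start at $1$. Put $\mu:=\max_i\mu_i$. Damage is measured from $(1-\mu)N$. Causality and information refer to the joint record of all honest experts.

In [1], such a system is compared numerically with a two-expert system whose honest expert has the mean accuracy. We show that in the long run only the largest accuracy matters.

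**Theorem 5.** *With multiple honest experts, $G_N(RN)/N\to D(R)$ for every $R>0$, and $G_N(\infty)/N\to\Delta$.*

*Proof.* Here constants may depend on all the accuracies. Call an expert of accuracy $\mu$ a top expert. Let $M_t$ be the largest number of correct predictions of a top expert after $t$ stages. Let $i_t$ be the first top expert attaining $M_{t-1}$, and let $b_t$ indicate that $i_t$ is correct at stage $t$. Then $b_t\sim Ber(\mu)$ is independent of the past and of $a_t$. With $Z_t:=M_t-A_t$ and $U_t:=Z_{t-1}-a_t$, we have
$$Z_t=U_t+b_t+\zeta_t,\qquad\zeta_t\in\{0,1\},$$
where $\zeta_t=1$ requires a tie between top experts before stage $t$.

By Lemma 8, the score difference of two top experts has atoms of size $O(t^{-1/2})$. Hence $\sum_t\mathbb E\zeta_t=O(\sqrt N)$. Summing those atoms against $\epsilon^{|z|}$ shows that the top experts other than $i_t$ have expected relative weight $O(t^{-1/2})$. By Hoeffding's inequality, the remaining honest experts have exponentially small expected relative weight.

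Deleting experts changes the forecast by at most their total relative weight. We may therefore keep only $i_t$ and the adversary at stage $t$, at a total cost of $O(\sqrt N)$. Apply (4) with $U_t+b_t$ in place of $Z_t$. Since $\Phi$ is $1$-Lipschitz, we obtain, uniformly over causal policies,
$$G=N\sigma^2\langle\bar f,q\rangle+\mathbb E\Phi(Z_N)+O(\sqrt N).\tag{10}$$

For the upper bound, repeat the proof of Lemma 4 with $(M_N,\zeta^N)$ in place of $S_N$. Together with $a^N$ and $b_{t+1},\dots,b_N$, this pair determines $U_t+b_t$. Its entropy is at most $\ln(N+1)+Nh(O(N^{-1/2}))=o(N)$. Thus $J(\bar f)\le R+o(1)$, and (10) gives the bound.

For the lower bound, apply the reversal policy of $f$ to the new process $Z_t$. The step $b_t-a_t$ never increases the distance of $Z_t$ from the support of $\nu$. Outside that support, it decreases the distance with probability at least $\sigma^2$. Hence $\mathbb E|Z_N|$ and the expected number of stages spent outside are both $O(\sqrt N)$.

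Since $\sum_t\mathbb E\zeta_t=o(N)$, every limit point of the time-averaged law of $Z_t$ is invariant for the two-expert chain. It is carried by the support of $\nu$, so it equals $\nu$. Equations (5) and (10) now give the same rates as in Lemma 5, and we conclude as in Theorem 3. The statement for $G_N(\infty)$ follows from (10) and $D(R^*)=\Delta$. ∎

## V. Two Noisy Disclosure Rules

So far the adversary has chosen what to learn. We now consider two rules that a system designer might prescribe. Under each rule, the adversary learns nothing else about the honest expert's record.

**Proposition 6.** *Suppose that $b_t$ is disclosed after stage $t$, flipped independently with a fixed probability $\alpha\in(0,1/2]$. Then the damage is $O(\sqrt N)$, with a constant that also depends on $\alpha$.*

*Proof.* Condition on the disclosures before stage $t$ and on the adversary's private randomness. Then $A_t$ is fixed, and $b_1,\dots,b_{t-1}$ are independent with variances bounded away from zero. By Lemma 8, every atom of $U_t=S_{t-1}-A_t$ is $O(t^{-1/2})$. Since $q$ sums to one, Lemma 1 and (3) give the result. ∎

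Under the second rule, the system announces the leader before each stage. Let $\chi_t=1$ if $Z_{t-1}\ge0$ and $\chi_t=-1$ otherwise. The adversary receives $\xi_t$, which is $\chi_t$ with its sign flipped independently with probability $(1-\gamma)/2$. Let $L_N(\gamma)$ be the largest damage.

For comparison, let $L_N^*(\gamma)\ge L_N(\gamma)$ be the largest damage when an accomplice may choose $\chi_t$ as any function of $(b^{t-1},a^{t-1},\xi^{t-1})$. The next theorem shows that uncoded transmission is asymptotically optimal, in the spirit of [15].

**Theorem 7.** *As $\gamma\to0$,*
$$\frac{\sigma\gamma}2-O(\gamma^{5/4})\le\liminf_{N\to\infty}\frac{L_N(\gamma)}N\le\limsup_{N\to\infty}\frac{L_N^*(\gamma)}N\le\frac{\sigma\gamma}2+O(\gamma^2).$$
*In particular, $L_N(\gamma)$ grows linearly in $N$ for every $\gamma\in(0,1]$.*

*Proof.* The last claim follows from the first, because the adversary can add noise of its own.

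Let $\omega$ be the adversary's private randomness. With or without an accomplice,
$$I(a^N;b^N)\le I(\xi^N;b^N|\omega)\le N\Big(\ln2-h\big(\tfrac{1+\gamma}2\big)\Big)=N\Big(\frac{\gamma^2}2+O(\gamma^4)\Big).$$
Theorem 1 gives the upper bound. For small $\gamma$ and large $N$, Lemma 4 also gives $J(\bar f)\le\gamma^2$. By Lemma 7,
$$\bar f(u)\le\gamma/\sigma,\qquad|\bar f(u)-\bar f(0)|\le2(\gamma/\sigma)^{3/2}|u|^{1/2}.\tag{11}$$
Thus $\langle\bar f,q\rangle=\bar f(0)+O(\gamma^{3/2})$. We construct a policy for which $\bar f(0)$ is large.

*The policy.* The adversary keeps a target $V_t:=\sum_{i\le t}(\mu+\sigma\xi_i)$ for its number of truthful reports. With $Y_t:=V_t-A_t$, it tells the truth at stage $t$ exactly when $Y_{t-1}>0$.

A standard drift argument [16] shows that it stays close to the target. Assume $\gamma\le\sigma/2$. The increments of $Y_t$ are bounded by $2$, and $|Y_t|$ has conditional drift at most $-\sigma^2/2$ when $|Y_{t-1}|>2$. Put $\beta=\sigma^2/16$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
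$$\mathbb Ee^{\beta|Y_t|}\le(1-\beta\sigma^2/4)\,\mathbb Ee^{\beta|Y_{t-1}|}+e^{4\beta}.$$
Hence, uniformly in $t$ and $\gamma$,
$$\mathbb Ee^{\beta|Y_t|}=O(1).\tag{12}$$

Let $X_t:=S_t-V_t=Z_t-Y_t$. Its increments are bounded by $2$ and have conditional mean $-\sigma\gamma\chi_t$ and conditional second moment $2\sigma^2$. Since $\chi_tX_{t-1}\ge-|Y_{t-1}|$, we have $\mathbb EX_t^2\le\mathbb EX_{t-1}^2+O(1)$. Thus $\mathbb E|Z_N|=O(\sqrt N)$, and the potential in Lemma 1 is negligible.

*The mass at zero.* Put $\ell=\gamma^{-1/2}$ and $\varphi(x)=\ell\ln\cosh(x/\ell)$. Then
$$\varphi'(x)=\tanh(x/\ell),\qquad0<\varphi''\le1/\ell,\qquad\varphi''(x)\le e^{2|x-x'|/\ell}\varphi''(x').$$
Apply Taylor's formula to each increment of $\varphi(X_t)$. Since $\varphi(X_N)\ge0=\varphi(X_0)$,
$$\frac{\sigma\gamma}N\sum_t\mathbb E[\chi_t\varphi'(X_{t-1})]\le\frac{\sigma^2e^{4/\ell}}N\sum_t\mathbb E\varphi''(X_{t-1}).\tag{13}$$

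On the left, $\chi_t\varphi'(Z_{t-1})=|\varphi'(Z_{t-1})|$, and therefore
$$\chi_t\varphi'(X_{t-1})\ge|\varphi'(U_t)|-(|Y_{t-1}|+1)/\ell.$$
By (11), $\sum_u\bar f(u)(1-|\varphi'(u)|)=O(\gamma\ell)$. Together with (12), this shows that the left side of (13) is at least $\sigma\gamma-O(\gamma^{3/2})$.

On the right, (12) shows that $|X_{t-1}-U_t|\le\gamma^{-1/4}$ except with probability $O(\gamma^2)$. Also $\sum_u\varphi''(u)\le2+1/\ell$ and $\sum_u|u|^{1/2}\varphi''(u)=O(\ell^{1/2})$. By (11),
$$\frac1N\sum_t\mathbb E\varphi''(X_{t-1})\le e^{2\gamma^{1/4}}\sum_u\bar f(u)\varphi''(u)+O(\gamma^2)\le2\bar f(0)+O(\gamma^{5/4}).$$
Substituting both estimates into (13) gives $\sigma^2\bar f(0)\ge\sigma\gamma/2-O(\gamma^{5/4})$. Lemma 1 completes the proof. ∎

**Remark 3.** For small $\alpha$ and $\gamma$, the first rule reveals far more information than the second, yet it is much safer. Under the first rule, errors in the adversary's estimate of the honest score accumulate. Under the second, they are continually corrected.

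## VI. Conclusions and Future Directions

In this paper, we measured the strength of a malicious expert by the information it uses. Its damage follows a square-root law with a sharp constant for sublinear budgets, and it is given by the convex program (8) for linear budgets. Half a bit per stage suffices for the full online damage rate. A very noisy announcement of the leader is, to first order, the most harmful use of its channel.

Several questions remain. Theorem 2 places the value of knowing the future between the factors $\sqrt{\pi/2}$ and $2$, but does not identify it. Theorem 1 does not determine the coefficient of $\sqrt N$ for a bounded positive budget. Our upper bounds also apply to an adversary that asks a limited number of noiseless yes-or-no questions, but our optimal policies use noisy observations, so the best constant for such questions may be smaller.

## Appendix A. Auxiliary Lemmas

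**Lemma 6.** *Let $r,m\in[0,1]$ and $v=m(1-m)$, and suppose $d:=d(r\|m)<\infty$. Then $|r-m|\le\sqrt{2vd}+2d$. If $|r-m|<v$, then also*
$$d\le\frac{(r-m)^2}{2(v-|r-m|)}.$$

*Proof.* If $v=0$, then $r=m$. Otherwise $d=\int_m^r\frac{r-x}{x(1-x)}\,dx$, and $|x(1-x)-v|\le|r-m|$ on the range of integration. This gives the second claim, as well as $(r-m)^2\le2d(v+|r-m|)$. Solving the latter inequality gives $|r-m|\le d+\sqrt{d^2+2vd}\le\sqrt{2vd}+2d$. ∎

**Lemma 7.** *The functional $J$ is convex and continuous in $\ell^1$. It equals $h(\mu)/n$ at the uniform law on $n$ consecutive integers. With $\theta:=\sqrt{J(f)}/\sigma$, every $u\in\mathbb Z$ satisfies*
$$f(u)\le\theta,\qquad|f(u)-f(0)|\le2\theta^{3/2}|u|^{1/2}.$$

*Proof.* Let $f_1(z)=f(z-1)$. Then
$$J(f)=(1-\mu)\,\mathrm{KL}(f\|\nu)+\mu\,\mathrm{KL}(f_1\|\nu),$$
which is convex by joint convexity of relative entropy. The term $\nu(z)d(p_f(z)\|\mu)$, taken as zero when $\nu(z)=0$, is continuous in $f$ and is at most $\nu(z)\ln(1/\sigma^2)$. Continuity of $J$ follows from generalized dominated convergence.

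For the uniform law, $U+b$ determines $b$ at its two extreme values, which have total probability $1/n$. At all other values $p_f=\mu$. This gives $J=h(\mu)/n$.

Relative entropy dominates the squared $\ell^2$ distance between square roots. Also, $(1-\mu)(x-z)^2+\mu(y-z)^2\ge\sigma^2(x-y)^2$ for all real $x,y,z$. Hence $\|\sqrt f-\sqrt{f_1}\|_2\le\theta$. The Cauchy–Schwarz inequality now gives
$$2f(u)\le\|f-f_1\|_1\le2\theta,\qquad\big|\sqrt{f(u)}-\sqrt{f(0)}\big|\le\theta|u|^{1/2}.$$
Multiplying the last bound by $\sqrt{f(u)}+\sqrt{f(0)}\le2\sqrt\theta$ finishes the proof. ∎

**Lemma 8.** *A sum of $n\ge1$ independent Bernoulli variables, each of variance at least $v>0$, has no atom larger than $(nv)^{-1/2}$. The same holds after adding an independent integer-valued variable.*

*Proof.* For $|x|\le\pi$, the characteristic function of each summand has modulus at most $(1-4v\sin^2(x/2))^{1/2}\le e^{-2vx^2/\pi^2}$. By Fourier inversion, every atom is at most
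$$\frac1{2\pi}\int_{\mathbb R}e^{-2nvx^2/\pi^2}dx=\sqrt{\frac\pi{8nv}}.$$
Convolution does not increase the largest atom. ∎
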